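# The Price of Determinism: Conditional Polynomial Lower Bounds on the Distortion of Efficient $\ell_p$ Summaries, $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling reduces an $n\times d$ matrix to about $\mathrm{poly}(d)$ numbers that preserve every norm $\|Ax\|_p$ almost exactly. For the robust norms $1\le p<2$, the deterministic streaming and distributed summaries of Cormode, Dickens and Woodruff instead lose a factor $\mathrm{poly}(d)$. We prove conditional lower bounds showing that such a loss is inherent. They hold for every fixed $p\in[1,2)$ and every deterministic polynomial-time algorithm that keeps $n^{1-\gamma}\mathrm{poly}(d)$ words, for any constant $\gamma>0$. If random instances of Goldreich's XOR-MAJ generator, with polynomial locality, have no short nondeterministic refutations, then the distortion is $d^{\Omega(1/\log\log d)}$ for infinitely many $d$. Under a new hypothesis of the same kind with nearly linear locality, it is $d^{\Omega(1)}$. The implied constants depend on the algorithm. The same conditional bounds hold for one-pass $\ell_p$-regression and for one-pass entrywise approximation of rank $d-1$. Unconditionally, we show that a reweighting of the rows can preserve any prescribed polynomial number of linear statistics exactly and still have polynomial distortion.

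## 1 Introduction

Large regression and approximation problems are often solved in two steps. A tall matrix $A\in\mathbb R^{n\times d}$ is first reduced to a small summary, as its rows arrive in a stream or from separate machines. The problem is then solved on the summary. The quality of the answer is governed by the *distortion*, the factor within which the summary determines $\|Ax\|_p$ for every $x$.

In the Euclidean norm no randomness is needed. The matrix $A^TA$ is an exact summary, and Frequent Directions (Liberty, 2013) compresses it further. For $1\le p<2$, the norms used when the data contain outliers, sampling by Lewis weights gives distortion $1+\varepsilon$, both offline and in a stream (Cohen & Peng, 2015; Woodruff & Yasuda, 2023). A deterministic algorithm with unlimited time can do as well, by searching for a good sample.

Cormode, Dickens and Woodruff (2018) sought summaries that are both deterministic and computable in polynomial time, so that they are correct on every input however it was chosen. They obtained distortion $d^{O(1/\gamma)}$ with $n^\gamma$ stored rows. Replacing each of $\sqrt n$ blocks of rows by its Lewis ellipsoid (Lewis, 1978) gives a sketch of distortion $O(d^{1/p-1/2})$. This is still far from what sampling achieves. The question left by their work is whether the polynomial loss comes from the techniques or from determinism itself.

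We show that, under hypotheses on refuting random constraint satisfaction problems, it comes from determinism. Some hypothesis is needed: if $\mathsf P=\mathsf{NP}$, a good row sample for $p=1$ can be found and checked in polynomial time.

**Summary of Results.** Throughout, $p\in[1,2)$ is fixed. The conditional bounds apply to deterministic polynomial-time algorithms that keep $n^{1-\gamma}\mathrm{poly}(d)$ words. The summary may be an arbitrary string, and query time is unlimited.

**Section 3** gives the main construction, which is unconditional. For every $\theta>0$ we build a vector of polynomials of degree $\theta k$ on $\{0,1\}^k$ whose $\ell_p$ norm changes by a factor $2^{\Omega(k)}$ with the parity of the input.

**Section 4** uses it to turn a summary of small distortion into short refutations. For each algorithm we obtain an $\varepsilon>0$ such that the following holds for infinitely many $d$.

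| Hypothesis (Section 2.2) | Constraints on $N$ variables | Distortion exceeds |
|---|---|---|
| H1 | noisy XOR, arity $\log N$ | $2^{\varepsilon\sqrt{\log d}}$ |
| H2 | XOR-MAJ, arity $N^{\Omega(1)}$ | $d^{\varepsilon/\log\log d}$ |
| H3 | XOR-AND-MAJ, nearly linear arity | $d^{\varepsilon}$ |

H1 and H2 are nondeterministic forms of established assumptions. H3 is introduced here.

**Section 5** extends these conditional bounds to one-pass $\ell_p$-regression, and to one-pass entrywise low-rank approximation with rank one less than the number of columns.

**Section 6** proves an unconditional polynomial bound for moment matching. Preserving $d^C$ linear statistics of the rows does not guarantee distortion below $d^{\varepsilon}$, where $\varepsilon$ depends on $p$ and $C$.

We do not show that the exponent $1/p-1/2$ is optimal, and we prove nothing for $p>2$. All proofs are in the Supplementary Material.

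**Comparison to Related Work.**

*Summaries in $\ell_p$:* Woodruff and Yasuda (2022) improved the deterministic streaming bounds for $p>2$. Lower bounds for subspace sketches, such as those of Li, Wang and Woodruff (2021), are information-theoretic. No argument of that kind can give our bounds, because accurate summaries of polynomial size exist. We know of no published superconstant lower bound on the distortion of deterministic polynomial-time summaries that are allowed arbitrary polynomial size.

A recent preprint (Chhaya et al., 2026) proposes efficient deterministic $\ell_p$ coresets, obtained by spectral sparsification of a Lewis-reweighted matrix. We have not verified its claim. Constant distortion with $\mathrm{poly}(d)$ rows in polynomial time, for any $p\in[1,2)$, would refute all of H1–H3. Theorem 6.1 shows that control of a quadratic form cannot by itself imply such a guarantee.

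*Hardness of derandomization:* Security against nondeterministic adversaries goes back to the demi-bits of Rudich (1997). Ilango, Li and Williams (2023) gave the first evidence that range avoidance has no efficient deterministic algorithm. Later work derived hardness of range avoidance and of the remote point problem from nondeterministic assumptions (Chen & Li, 2024; Ren, Wang & Zhong, 2026; Li, Ren & Zhong, 2026). Our use of a deterministic algorithm as a proof system follows this line. Encoding a constraint by the coefficients of a low-degree polynomial follows Daniely (2016). Our contribution is an encoding with an exponential gap in an $\ell_p$ norm.

*Polynomials on the cube:* We use the fact that sparse random sums behave like the sum of an $\ell_p$ space and an $\ell_2$ space (Rosenthal, 1970; Johnson & Schechtman, 1989). Theorem 3.2 is closely related to the heat smoothing and Bernstein–Markov conjectures discussed by Eskenazis and Ivanisvili (2020). A counterexample to heat smoothing for $1<p<2$ has recently appeared (arXiv:2612.36345), and we claim no priority for the failure of those inequalities.

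## 2 Preliminaries and Notation

Logarithms are to base 2. For $y,z\in\{0,1\}^k$, we write $|z|$ for the Hamming weight and $\mathrm{dist}(y,z)$ for the Hamming distance. Polynomials on the cube are written in multilinear form, which does not raise their degree. For a finite list $g=(g_\omega)_{\omega\in\Omega}$ of polynomials, put
$$\|g(z)\|=\Big(\frac1{|\Omega|}\sum_{\omega}|g_\omega(z)|^p\Big)^{1/p}.$$
Norms $\|\cdot\|_p$ of vectors and matrices are entrywise and not normalized.

### 2.1 Computation Models

The input is an $n\times d$ integer matrix with entries of absolute value at most $2^L$, where $L\ge1$. The algorithm knows $n$, $d$ and $L$. We call it **efficient** if it builds its summary in time $(ndL)^{O(1)}$ and the summary has at most
$$C\,n^{1-\gamma}(dL)^C\ \text{bits},\tag{1}$$
for some constants $\gamma\in(0,1)$ and $C\ge1$. Computing an answer from the summary may take any amount of time.

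**The Offline Model:** The algorithm sees the whole matrix, and only its output must satisfy (1).

**The Streaming Model:** The rows arrive one at a time, in a single pass. The memory carried from each row to the next must satisfy (1).

The distributed merge-and-reduce trees of Cormode, Dickens and Woodruff can be simulated in a stream, so the streaming lower bounds apply to them.

### 2.2 Hardness Hypotheses

We use three predicates, with $z,z',u,u'\in\{0,1\}^k$ and $\mathrm{MAJ}(z')=1$ exactly when $|z'|>k/2$:

- XOR is $z_1\oplus\dots\oplus z_k$.
- XOR-MAJ is $\mathrm{XOR}(z)\oplus\mathrm{MAJ}(z')$.
- XOR-AND-MAJ is $\mathrm{XOR}(z)\oplus u_1u_1'\oplus\dots\oplus u_ku_k'\oplus\mathrm{MAJ}(z')$.

Fix a predicate $P$, a constant $c>0$ and a function $k=k(N)$. An *instance* on $N$ variables has
$$m=\lceil (N/k)^{ck}\rceil$$
constraints $P(x_{S_i})=b_i$. Here $S_i$ is an ordered tuple of distinct variables and $b_i\in\{0,1\}$ is its label. In a *random instance*, all tuples and labels are uniform and independent.

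**Definition 2.1.** An *$\eta$-refuter* is a nondeterministic algorithm running in time $\mathrm{poly}(m)$ with two properties for all large $N$. It accepts no instance in which some assignment violates at most $\eta m$ constraints. It accepts a random instance with probability at least $1/2$.

**H1.** There are $c,\nu>0$ such that XOR with $k=\lceil\log N\rceil$ has no $N^{-\nu}$-refuter.

**H2.** There are $c>0$ and $\nu\in(0,1)$ such that XOR-MAJ with $k=\lceil N^\nu\rceil$ has no $0$-refuter.

**H3.** There is $c>0$ such that, for every function $k$ with $\sqrt N\le k(N)=o(N)$, XOR-AND-MAJ has no $0$-refuter.

H1 is a nondeterministic, growing-arity form of the random XOR and sparse noisy parity assumptions (Feige, 2002; Alekhnovich, 2003; Daniely, 2016). H2 is the corresponding form of the security of Goldreich's generator (Goldreich, 2000), with the predicate of Applebaum and Lovett (2016). Growing locality was studied by Applebaum and Raykov (2016).

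For constant arity, the known nondeterministic refutations need $N^{\Omega(k)}$ constraints (Feige, Kim & Ofek, 2006; Guruswami, Kothari & Manohar, 2022). There are sum-of-squares lower bounds of the same form (Kothari et al., 2017).

H3 asserts nearly exponential hardness and has not been studied before. Its quadratic terms make the predicate's correlation with every parity exponentially small, an idea taken from the FLIP ciphers (Méaux et al., 2016).

## 3 Detecting Parity with Low-Degree Polynomials

**Definition 3.1.** Let $P$ be one of the three predicates and $b\in\{0,1\}$. A *$(\theta,\delta)$-test for $P=b$* is a list $g$ of rational polynomials of degree at most $\theta k$ such that
$$\|g\|\ge1\ \text{ at inputs where }P=b,\qquad \|g\|\le2^{-\delta k}\ \text{ at inputs where }P\ne b.$$
A family of tests is *explicit* if the list is computable in time $2^{O(k)}$ and its coefficients are $k^{O(1)}$-bit integers over a common $k^{O(1)}$-bit denominator.

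For $p=2$ there is no test for parity with $\theta<1/2$. Indeed, $\|g(z)\|^2$ would be a polynomial of degree less than $k$, so it would have the same mean on odd and even inputs. For $p<2$, every $\theta>0$ is possible.

**Theorem 3.2.** *Let $1\le p<2$ and $\theta>0$. There is $\delta>0$ such that, for all large $k$ and each $b\in\{0,1\}$, there is an explicit $(\theta,\delta)$-test $g$ for $\mathrm{XOR}=b$. Moreover, $\|g(z)\|\le9$ for all $z$.*

The idea is to choose a sparse random set of centres $y$, all of one parity, and to add up randomly signed copies of a polynomial $q(w-\mathrm{dist}(y,z))$. The radius $w$ is slightly below $k/2$. The sampling rate is set so that about one centre lies at distance $w$ from $z$, provided the parity of $z$ permits this. We want that centre to dominate the sum.

The expected number of centres at distance $w-j$ is at most $e^{-\tau j}$, for a small constant $\tau>0$. Closer centres are rare, so they add up in $\ell_p$, and $q$ may grow like $e^{\tau j/p}$ for $j>0$. Farther centres are numerous, but their signs cancel and they add up in $\ell_2$. So $q$ only has to decay like $e^{-\tau|j|/2}$ for $j<0$.

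Since $1/p>1/2$, the permitted growth is faster than the required decay. The next lemma shows that any such slack allows a polynomial of low degree to have a sharp spike.

**Lemma 3.3.** *Let $\alpha>0$ be rational and let $\beta>0$. There is $\delta>0$ such that, for all large $k$, there is a rational polynomial $q$ of degree at most $2\alpha k$, computable in time $k^{O(1)}$, with $q(0)=1$ and*
$$|q(j)|\le2^{-\delta k}e^{\alpha j+\beta|j|}\qquad\text{for all integers }0<|j|\le k.$$

Combining the parity test with one-sided approximations of majority handles the other two predicates.

**Theorem 3.4.** *Let $1\le p<2$ and $\theta>0$, and let $P$ be any of the three predicates. There is $\delta>0$ such that, for all large $k$, there are explicit $(\theta,\delta)$-tests of equal length for $P=0$ and for $P=1$.*

## 4 $\ell_p$-Subspace Embeddings

**$\ell_p$-Subspace Sketch Problem:** Output a summary of $A$ that determines, for every $x\in\mathbb R^d$, a number between $\|Ax\|_p$ and $K(d)\|Ax\|_p$.

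Subspace embeddings and weighted row samples are special cases. The lower bound uses only the following weaker property.

**Definition 4.1.** Let $K(d)\ge1$. A deterministic summary algorithm is *$K$-faithful* if the following holds for all large $d$. Whenever two inputs $A,A'$ with the same $n,d,L$ receive the same summary,
$$\|A'x\|_p\le K(d)\max\{1,\|Ax\|_p\}\qquad\text{for all }x\in\{0,1\}^d\text{ with }x_1=1.$$

We encode an instance with labels $b$ as a matrix $A_b$. Its columns are the monomials of degree at most $\theta k$, and its rows test whether the constraints are violated. For small $\theta$ the summary has far fewer than $m$ bits. Most label vectors $b$ therefore share their summary with some distant $b'$.

Such a $b'$ is a refutation of $b$. An assignment satisfying $b$ would violate many constraints of $b'$, so the two matrices would have very different norms at one vector. Determinism is what makes this proof sound: the algorithm must be correct on $A_{b'}$, however $b'$ was chosen.

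**Theorem 4.2.** *Fix $1\le p<2$, a constant $c>0$, one of the three predicates, and an efficient $K$-faithful algorithm in the offline model. There are constants $\delta,k_0,B_0>0$ and a nondeterministic $\mathrm{poly}(m)$-time algorithm $V$ with the following property. For all $k\ge k_0$ and $N\ge B_0k$ there is an integer $d$, with*
$$\max\{N,2^{\delta k}\}\le d\le(N/k)^k,$$
*such that:*

1. *For every list of $m$ tuples, $V$ accepts at least half of all label vectors.*
2. *Suppose that*
$$8K(d)\big(2^{-\delta k}+9\sqrt\eta\big)<1,\tag{2}$$
*where $\eta\ge0$ for XOR and $\eta=0$ for the other predicates. Then $V$ accepts no instance in which some assignment violates at most $\eta m$ constraints.*

**Theorem 4.3.** *Fix $1\le p<2$. Consider an efficient $K$-faithful algorithm, in particular any efficient deterministic $\ell_p$-subspace sketch or embedding of distortion $K(d)$. In each of the following cases there is $\varepsilon>0$, depending on the algorithm, such that the bound holds for infinitely many $d$.*

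1. *Under H1, $K(d)>2^{\varepsilon\sqrt{\log d}}$.*
2. *Under H2, $K(d)>d^{\varepsilon/\log\log d}$.*
3. *Under H3, $K(d)>d^{\varepsilon}$.*

**Remark 4.4.** The hard matrices have $n=d^{O(1)}$ and $L=(\log d)^{O(1)}$. Allowing factors of $\log n$ or $L$ in the distortion therefore does not help.

The theorem also covers randomized polynomial-time sketches that may report failure, with probability at most $1/2$, but never output an incorrect summary. The refuter guesses the coins of two successful runs, and the counting argument uses one successful run for each label vector.

## 5 Regression and Low-Rank Approximation

**$\ell_p$-Regression Problem:** Given the rows of $[A,y]$, where $A$ has $d$ columns, output $u$ with $\|Au-y\|_p\le D(d)\min_x\|Ax-y\|_p$.

**$\ell_p$-Low-Rank Approximation Problem:** Given the rows of a matrix $X$ with $d+1$ columns, output a $d$-dimensional subspace. It must contain the rows of some matrix $X'$ with $\|X-X'\|_p\le D(d)\min_{\operatorname{rank}Z\le d}\|X-Z\|_p$.

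These problems ask for a single solution. However, the last few rows of the stream can direct that solution towards any chosen vector, so the memory must already be a faithful summary.

**Lemma 5.1.** *Suppose an efficient deterministic streaming algorithm solves either problem, with $1\le D(d)\le d$ for all large $d$. Then there is an efficient $11D^2$-faithful algorithm.*

**Theorem 5.2.** *Fix $1\le p<2$. For every efficient deterministic one-pass algorithm for either problem, the factor $D(d)$ obeys the three lower bounds of Theorem 4.3, under H1, H2 and H3 respectively.*

The rank grows here, so Theorem 5.2 says nothing about constant rank.

## 6 Application: Moment Matching

A natural deterministic method assigns each row $a_i$ a feature vector $\phi_i\in\mathbb R^s$. It then uses Carathéodory's theorem to find sparse weights with $\sum_iw_i\phi_i=\sum_i\phi_i$. For even $p$, the features $a_i^{\otimes p}$ give an exact embedding. For $p<2$, no polynomial number of features suffices, even if they are chosen after seeing the matrix and with unlimited time.

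**Theorem 6.1.** *Fix $1\le p<2$ and $C\ge1$. There are $\varepsilon>0$ and, for infinitely many $d$, a matrix $A$ with $n=d^{O(1)}$ rows $a_i\in\mathbb Z^d$ that has the following property. For all $s\le d^C$ and all $\phi_1,\dots,\phi_n\in\mathbb R^s$, there are $w\in[0,2]^n$ and $x$ with $Ax\neq0$ such that*
$$\sum_iw_i\phi_i=\sum_i\phi_i\qquad\text{and}\qquad\Big(\sum_iw_i|\langle a_i,x\rangle|^p\Big)^{1/p}\le d^{-\varepsilon}\|Ax\|_p .$$

This theorem uses no hardness hypothesis. Its proof combines Theorem 3.2 with a well-conditioned basis of the feature space.

# Supplementary Material

## A Proofs for Section 3

**Proof of Lemma 3.3.** We first find a rational polynomial $R$, depending only on $\beta$, with
$$R(0)=1,\qquad16v^2|R(v)|\le e^{\beta|v|}\quad\text{for all real }|v|\ge1.\tag{3}$$

The functions $v^ie^{-\beta|v|/2}$, $i\ge0$, span a dense subspace of $C_0(\mathbb R)$. This is a classical case of Bernstein's weighted approximation problem. To see it, suppose a finite signed measure $\mu$ annihilates all of them. The Fourier transform of $e^{-\beta|v|/2}\mu$ is then analytic in a strip, and all its derivatives vanish at $0$. Hence $\mu=0$, and density follows from the Hahn–Banach theorem.

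So for every $\zeta\in(0,1/2)$ there is a polynomial $R_0$ with
$$\big|R_0(v)-\max\{0,1-|v|\}\big|\le\zeta e^{\beta|v|/2}\qquad(v\in\mathbb R).$$
Its coefficients can be taken rational, because each $v^ie^{-\beta|v|/2}$ is bounded. The polynomial $R=R_0/R_0(0)$ satisfies $|R(v)|\le2\zeta e^{\beta|v|/2}$ for $|v|\ge1$. Since $v^2e^{-\beta|v|/2}$ is bounded, (3) holds for small $\zeta$.

Now put $t=\lfloor\alpha k/(3+\deg R)\rfloor$ and $s=\lceil\alpha k\rceil$, and define
$$q(j)=\prod_{i=1}^t\Big(1-\frac{j^2}{i^2}\Big)\cdot R(j/t)^t\cdot\Big(1+\frac jk\Big)^{s}.$$
Then $q(0)=1$. Once $t\ge1$, the degree is $(2+\deg R)t+s\le(\alpha k-t)+(\alpha k+1)\le2\alpha k$.

The polynomial vanishes at the integers $0<|j|\le t$. For $t<|j|\le k$, write $v=j/t$. The first factor has absolute value at most
$$\frac{j^{2t}}{(t!)^2}\le(e^2v^2)^t\le(8v^2)^t.$$
By (3), the first two factors together are at most $2^{-t}e^{\beta|j|}$ in absolute value. Since $0\le1+j/k\le e^{j/k}$, the third factor is at most $e^{sj/k}\le e^{\alpha j+1}$. Thus
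$$|q(j)|\le e\,2^{-t}e^{\alpha j+\beta|j|},$$
and the lemma holds with $\delta=\alpha/(6+2\deg R)$. ∎

**Lemma A.1.** *Let $(\xi_y)_{y\in Y}$ be pairwise independent. Suppose each equals $1$ or $-1$ with probability $\rho/2$ apiece, and equals $0$ otherwise. Write $S(v)=\sum_y\xi_yv_y$. For $1\le p\le2$:*

1. *$\|S(v)\|_{L_p}\le\min\{\rho^{1/p}\|v\|_p,\ \rho^{1/2}\|v\|_2\}$.*
2. *If $v$ is the indicator of a set of size $n_0$ and $1/4\le\rho n_0\le1/2$, then $\|S(v)\|_{L_p}\ge3/16$.*

**Proof.** For complex $v$ we have $\mathbb E|S(v)|\le\rho\|v\|_1$ and $\mathbb E|S(v)|^2=\rho\|v\|_2^2$. Riesz–Thorin interpolation gives the first bound in part 1. The inequality $\|S(v)\|_{L_p}\le\|S(v)\|_{L_2}$ gives the second.

For part 2, the probability that exactly one of the $n_0$ variables is nonzero is at least
$$n_0\big(\rho-(n_0-1)\rho^2\big)\ge\rho n_0(1-\rho n_0)\ge3/16.$$
On this event $|S(v)|=1$, so $\|S(v)\|_{L_p}\ge\mathbb E|S(v)|\ge3/16$. ∎

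**Proof of Theorem 3.2.**

*Parameters.* Choose a rational $\lambda\in(0,1)$ with $\tau=\ln(1/\lambda)\le\theta/2$. Because $p<2$, there are a rational $\alpha$ and a number $\beta>0$ with
$$\tau/2\le\alpha-\beta,\qquad\alpha+\beta\le\tau/p.\tag{4}$$
Let $q$ and $\delta'$ be given by Lemma 3.3. The degree of $q$ is at most $2\alpha k\le\theta k$.

Let $w$ maximize $\binom kw\lambda^w$ over $0\le w\le k$. Put $n_j=\binom k{w-j}$, with the value $0$ when $w-j$ is out of range. By maximality,
$$n_j\le n_0e^{-\tau j}\qquad\text{for every integer }j.\tag{5}$$
Choose $\rho=2^{-\ell}$ with $1/4\le\rho n_0\le1/2$. Then $1\le\ell\le k+2$.

*Construction.* Regard $\{0,1\}^k$ as a subset of the field $\mathbb F$ with $2^{k+3}$ elements, and let $\Omega=\mathbb F^2$. For $\omega=(\omega_1,\omega_2)$, set $\xi_y(\omega)=0$ unless the first $\ell$ bits of $\omega_1y+\omega_2$ vanish. If they do vanish, the next bit decides between $1$ and $-1$. For uniform $\omega$, these variables satisfy the hypotheses of Lemma A.1.

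Let $Y=\{y\in\{0,1\}^k:|y|\equiv w+b\pmod2\}$, and define
$$g_\omega(z)=8\sum_{y\in Y}\xi_y(\omega)\,q\big(w-\mathrm{dist}(y,z)\big).$$
For fixed $y$ the distance is an affine function of $z$. Hence $\deg g_\omega\le\theta k$.

The values of $g_\omega$ on the cube are integer combinations of $q(-k),\dots,q(k)$, with multipliers of size $2^{O(k)}$. By Möbius inversion, so are its multilinear coefficients. This shows that the test is explicit.

*Analysis.* Fix $z$. Put $j(y)=w-\mathrm{dist}(y,z)$ and $v_y=q(j(y))$ for $y\in Y$, so that $\|g(z)\|=8\|S(v)\|_{L_p}$. Split $v=v^0+v^++v^-$ according to whether $j(y)$ is zero, positive or negative.

At most $n_j$ points have $j(y)=j$. By (4), (5) and Lemma 3.3,
$$\rho\|v^+\|_p^p\le\sum_{j=1}^k e^{-\tau j}\,2^{-p\delta'k}e^{p(\alpha+\beta)j}\le k\,2^{-p\delta'k},$$
$$\rho\|v^-\|_2^2\le\sum_{j=1}^k e^{\tau j}\,2^{-2\delta'k}e^{-2(\alpha-\beta)j}\le k\,2^{-2\delta'k}.$$
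Lemma A.1 now gives $\|S(v^++v^-)\|_{L_p}\le2k\,2^{-\delta'k}$.

For every $y\in Y$ we have $j(y)\equiv|z|+b\pmod 2$. If $\mathrm{XOR}(z)\ne b$, then $v^0=0$, and $\|g(z)\|\le16k\,2^{-\delta'k}$.

If $\mathrm{XOR}(z)=b$, then all $n_0$ points at distance $w$ from $z$ belong to $Y$, and $v^0$ is their indicator. Lemma A.1 gives $3/16\le\|S(v^0)\|_{L_p}\le1$. Hence $1\le\|g(z)\|\le9$ for large $k$. The theorem follows with $\delta=\delta'/2$. ∎

The next lemma is the standard small-error approximation of Kahn, Linial and Samorodnitsky (1996) and Buhrman et al. (1999). We include a proof because we also need a bound on its growth.

**Lemma A.2.** *For every $\vartheta\in(0,1)$ there is $\delta>0$ such that the following holds for all large $k$. There is a rational polynomial $h$ of degree at most $\vartheta k$, computable in time $k^{O(1)}$, whose values at integers satisfy*
$$1\le h(i)\le2^{\vartheta k}\quad(-k\le i\le0),\qquad|h(i)|\le2^{-\delta k}\quad(1\le i\le k).$$

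**Proof.** Let $s=\lfloor\vartheta k/5\rfloor$ and $t=\lceil\zeta k\rceil$, where $\zeta>0$ is a small rational constant. With $T_s$ the Chebyshev polynomial, put
$$h(i)=\prod_{l=1}^t\Big(1-\frac il\Big)\cdot\frac{T_s\big(1+2(t-i)/k\big)}{T_s(1+2t/k)}.$$
At integers $|i|\le k$, the product has absolute value at most $\binom{2k}t=2^{O(\zeta\log(1/\zeta))k}$.

For $-k\le i\le0$, both the product and the ratio are at least $1$. The ratio is at most $T_s(5)\le10^s\le2^{0.7\vartheta k}$.

For $1\le i\le t$ we have $h(i)=0$. For $t<i\le k$, the numerator of the ratio has absolute value at most $1$. The denominator is at least $\frac12(1+2\sqrt\zeta)^s=2^{\Omega(\vartheta\sqrt\zeta)k}$.

Since $\zeta\log(1/\zeta)=o(\sqrt\zeta)$ as $\zeta\to0$, all the claims hold when $\zeta$ is small enough. ∎

**Proof of Theorem 3.4.** For XOR this is Theorem 3.2. Otherwise assume $\theta<1$, and write $P=F\oplus\mathrm{MAJ}(z')$. Here $F$ is the parity of either the $k$ bits $z_i$ or the $2k$ bits $z_i$ and $u_iu_i'$.

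Apply Theorem 3.2 to these bits with parameter $\theta/8$. Substituting the products at most doubles the degree. For each $a\in\{0,1\}$ we obtain a list $g^a$ of degree at most $\theta k/2$. Its norm lies in $[1,9]$ when $F=a$, and is at most $2^{-\delta_1k}$ otherwise, for some $\delta_1>0$.

Take $h$ and $\delta_2$ from Lemma A.2 with $\vartheta=\min\{\theta,\delta_1\}/2$, and put
$$h_1(z')=h(\lfloor k/2\rfloor+1-|z'|),\qquad h_0(z')=h(|z'|-\lfloor k/2\rfloor).$$
Then $1\le h_a\le2^{\delta_1k/2}$ when $\mathrm{MAJ}(z')=a$, and $|h_a|\le2^{-\delta_2k}$ otherwise.

The test for $P=b$ is the list of all polynomials $2g^a_\omega h_{a\oplus b}$, indexed by $(a,\omega)$. It is explicit and has degree at most $\theta k$.

If $P=b$, the half of the list with $a=F$ has norm at least $2$, so the whole list has norm at least $1$. If $P\ne b$, that half has norm at most $18\cdot2^{-\delta_2k}$, and the other half has norm at most $2\cdot2^{-\delta_1k/2}$. Any positive $\delta<\min\{\delta_1/2,\delta_2\}$ works for large $k$. ∎

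## B Proofs for Section 4

**Proof of Theorem 4.2.** Let $\gamma$ and $C$ be the constants in (1), and put $\theta=\min\{1/2,\ c\gamma/(4C)\}$. Take the $(\theta,\delta)$-tests of Theorem 3.4, using those of Theorem 3.2 for XOR. By decreasing $\delta$ we may assume $\delta\le\theta/2$.

Let $\Omega$ index the tests. Let $M\ge2^k$ be a $k^{O(1)}$-bit integer that clears their denominators. Write $B=N/k$ and $r=\lfloor\theta k\rfloor$.

*The matrix.* The columns are indexed by the subsets of $[N]$ of size at most $r$, with the empty set first. For large $k$ and $B$, their number $d$ satisfies
$$\max\{N,B^r\}\le d\le(eB/\theta)^{\theta k}\le B^{2\theta k}.\tag{6}$$
This gives the stated bounds on $d$. For $x\in\{0,1\}^N$, let $\hat x\in\{0,1\}^d$ list the values of the corresponding monomials. Its first coordinate is $1$.

Fix the tuples $S_1,\dots,S_m$. Given labels $b$, let $g^{(i)}$ be the test for $P=1-b_i$. For each $i$ and $\omega$, the matrix $A_b$ has a row containing the coefficients of the polynomial $Mg^{(i)}_\omega(x_{S_i})$.

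There are $n=m|\Omega|$ rows, and the entries have at most $L=k^{O(1)}$ bits. Neither $n$ nor $L$ depends on $b$. By construction,
$$\|A_b\hat x\|_p=Mn^{1/p}\Big(\frac1m\sum_{i=1}^m\|g^{(i)}(x_{S_i})\|^p\Big)^{1/p}.\tag{7}$$

*Size of the summary.* By (6), $d^C\le B^{c\gamma k/2}\le m^{\gamma/2}$. Also $C|\Omega|L^C=2^{O(k)}$, with an implied constant that does not depend on $B$. This is at most $m^{\gamma/4}$ when $B_0$ is large. So the length of the summary of $A_b$ is at most
$$C(m|\Omega|)^{1-\gamma}(dL)^C\le m^{1-\gamma/4}\le m/20.$$
The same estimates show that $n$, $d$, $L$ and the time to build $A_b$ are polynomial in $m$. The lower bound in (6) also gives $n=d^{O(1)}$ and $L=(\log d)^{O(1)}$.

*The algorithm $V$.* On an instance with labels $b$, guess $b'\in\{0,1\}^m$. Accept if $\mathrm{dist}(b,b')\ge m/4$ and $A_b$ and $A_{b'}$ have the same summary. This takes time $\mathrm{poly}(m)$.

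*Proof of part 1.* The summaries divide the label vectors into fewer than $2^{m/20+1}$ classes. If $b$ is not accepted, its whole class lies in the Hamming ball of radius $m/4$ about $b$. That ball has at most $2^{0.82m}$ points. Hence at most $2^{0.87m+1}\le2^{m-1}$ label vectors are not accepted.

*Proof of part 2.* Suppose $V$ accepts $b$ with witness $b'$, and some $x$ violates at most $\eta m$ constraints of $b$. Condition (2) forces $\eta\le1/8$. So $x$ violates at least $m/8$ constraints of $b'$, and (7) gives
$$\|A_{b'}\hat x\|_p\ge Mn^{1/p}/8.$$

For the labels $b$, each satisfied constraint contributes a norm of at most $2^{-\delta k}$ to (7). Violated constraints occur only in the XOR case, where each contributes at most $9$. By Minkowski's inequality and $\eta^{1/p}\le\sqrt\eta$,
$$\|A_b\hat x\|_p\le Mn^{1/p}\big(2^{-\delta k}+9\sqrt\eta\big).$$
The right side is at least $1$, because $M\ge2^k$. Faithfulness therefore gives $1/8\le K(d)(2^{-\delta k}+9\sqrt\eta)$, which contradicts (2). ∎

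**Proof of Theorem 4.3.** A sketch of distortion $K$ is $K$-faithful. Indeed, if $A$ and $A'$ share a summary, their common estimate at $x$ is at least $\|A'x\|_p$ and at most $K(d)\|Ax\|_p$.

In each case, take the constants of the hypothesis and let $\delta$ be given by Theorem 4.2. We show that if the conclusion fails, then (2) holds for all large $N$. In that event $V$ is a refuter, contrary to the hypothesis. In all three cases both $k$ and $N/k$ tend to infinity, and so does $d\ge N$.

*Part 1.* Here $k=\lceil\log N\rceil$ and $\eta=N^{-\nu}$. Since $\log d\le k\log N$, we have $\sqrt{\log d}\le2\log N$. If $K(d)\le2^{\varepsilon\sqrt{\log d}}$ for all large $d$, the left side of (2) is at most
$$80\,N^{2\varepsilon-\min\{\delta,\nu/2\}}.$$
This tends to $0$ for $\varepsilon=\min\{\delta,\nu/2\}/4$.

*Part 2.* Here $k=\lceil N^\nu\rceil$ and $\eta=0$. For large $N$,
$$\log d\le k\log N,\qquad\log\log d\ge\log(\delta k)\ge(\nu/2)\log N.$$
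If $K(d)\le d^{\varepsilon/\log\log d}$ for all large $d$, then $K(d)\le2^{2\varepsilon k/\nu}$. For $\varepsilon=\delta\nu/4$ this equals $2^{\delta k/2}$, so (2) holds.

*Part 3.* If no $\varepsilon>0$ works, then $K(d)=d^{o(1)}$. Consequently
$$\epsilon_N=\frac1N+\sup_{d\ge N}\frac{\log K(d)}{\log d}$$
tends to $0$. Put
$$B_N=\min\big\{\sqrt N,\ 2^{\delta/(2\epsilon_N)}\big\},\qquad k(N)=\lceil N/B_N\rceil.$$
Then $\sqrt N\le k(N)=o(N)$. This function need not be computable, since $V$ reads $k$ from its input. Finally,
$$\log K(d)\le\epsilon_N\,k\log B_N\le\delta k/2,$$
so (2) holds with $\eta=0$. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** The summary of $A$ will be the memory state after an initial part of a stream, with $d$ further rows still to come.

Put $U=nd\,2^L$, so that $\|Au\|_p\le U\|u\|_\infty$ for every admissible $A$. Since $D\le d$, all entries used below are at most $(2dU)^{O(1)}$. We can therefore announce a bit length $L'=O(L+\log nd)$ that does not depend on the matrix or on the remaining rows. The summary is efficient, with $\gamma/2$ in place of $\gamma$ and a larger $C$.

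Suppose $A$ and $A'$ lead to the same state. Fix $x\in\{0,1\}^d$ with $x_1=1$, and let $a=\max\{1,\|Ax\|_p\}$. We append the same rows to both streams, so the algorithm gives the same output on both.

*Regression.* The initial part consists of the rows of the matrix, each with target $0$. Let $T=\lceil2Da\rceil\le3Da$. Append the rows $TU(e_j-x_je_1)$ for $2\le j\le d$, with target $0$, and the row $Te_1$ with target $T$. Let $u$ be the common output.

In the stream that starts with $A$, the vector $x$ costs at most $a$. So $u$ costs at most $Da\le T/2$, which gives
$$|u_1-1|\le\frac12,\qquad\|u-u_1x\|_\infty\le\frac1{2U}.$$

In the stream that starts with $A'$, the zero vector costs $T$, so $\|A'u\|_p\le DT$. Hence
$$\tfrac12\|A'x\|_p\le|u_1|\,\|A'x\|_p\le DT+\tfrac12,$$
and so $\|A'x\|_p\le7D^2a$.

*Low-rank approximation.* Let $p'$ be the dual exponent of $p$. If a hyperplane has a normal $\mathbf n$ with $\|\mathbf n\|_{p'}=1$, the least entrywise error in approximating a matrix $X$ by rows from that hyperplane is $\|X\mathbf n\|_p$.

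The initial part consists of the rows of the matrix, multiplied by $d$ and extended by a zero coordinate. Put
$$\sigma=\|x\|_{p'}\in[1,d],\qquad a'=da/\sigma\ge1,\qquad T=\lceil4Da'\rceil\le5Da'.$$
Append the rows $(TdU(e_j-x_je_1),0)$ for $2\le j\le d$, and the row $(0,T)$. Let $(u,v)$ be a normal of the common output, with $\|(u,v)\|_{p'}=1$.

In the stream that starts with $A$, the normal $(x/\sigma,0)$ costs at most $a'$. So $(u,v)$ costs at most $T/4$, which gives
$$|v|\le\frac14,\qquad\|u-u_1x\|_\infty\le\frac1{4dU}.$$
By the triangle inequality, $1\le|u_1|\sigma+\frac14+\frac14$. Thus $|u_1|\ge1/(2\sigma)$.

In the stream that starts with $A'$, the normal $(0,1)$ costs $T$, so $d\|A'u\|_p\le DT$. Hence
$$\frac d{2\sigma}\|A'x\|_p\le DT+\frac14,$$
and so $\|A'x\|_p\le10D^2a+\frac12\le11D^2a$. ∎

**Proof of Theorem 5.2.** If $D(d)>d$ for infinitely many $d$, all three bounds hold. Otherwise, apply Lemma 5.1 and then Theorem 4.3 with $K=11D^2$. Each resulting bound on $11D^2$ implies the same bound on $D$, with $\varepsilon/3$ in place of $\varepsilon$. ∎

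## D Proofs for Section 6

**Lemma D.1.** *Let $S_1,\dots,S_m$ be distinct subsets of $[N]$. For $x\in\{0,1\}^N$, let $\chi(x)\in\{-1,1\}^m$ have coordinates $(-1)^{\mathrm{XOR}(x_{S_i})}$. For every subspace $W\subseteq\mathbb R^m$ of dimension $s$, there are $x$ and $\sigma\in[-1,1]^m\cap W^\perp$ with*
$$\langle\sigma,\chi(x)\rangle\ge(1-3sm^{-1/3})\,m.$$

**Proof.** Take an Auerbach basis $u_1,\dots,u_s$ of $W$ in the $\ell_1$ norm, and extend its coordinate functionals by the Hahn–Banach theorem. Thus $\|u_j\|_1=1$, and there are $\psi_j\in[-1,1]^m$ such that $\langle\psi_j,u_l\rangle$ is $1$ for $j=l$ and $0$ otherwise.

The $\ell_1$ leverage scores $\sum_j|u_j(i)|$ add up to $s$. Call the index $i$ *heavy* if its score exceeds $m^{-2/3}$, and put $\zeta=sm^{-1/3}$. There are at most $\zeta m$ heavy indices.

Let $\sigma^0$ be $\chi(x)$ with its heavy coordinates set to zero, and let $y_j=\langle\sigma^0,u_j\rangle$. For uniform $x$ the coordinates of $\chi(x)$ are orthonormal, so
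$$\mathbb E_x\sum_jy_j^2=\sum_j\sum_{i\text{ not heavy}}u_j(i)^2\le sm^{-2/3}.$$
By the Cauchy–Schwarz inequality, some $x$ has $\sum_j|y_j|\le\zeta$. For this $x$, put
$$\sigma=\frac{\sigma^0-\sum_jy_j\psi_j}{1+\zeta}.$$
This vector lies in $[-1,1]^m$ and is orthogonal to every $u_j$. Moreover,
$$\frac{\langle\sigma,\chi(x)\rangle}m\ge\frac{1-2\zeta}{1+\zeta}\ge1-3\zeta.\qquad∎$$

**Proof of Theorem 6.1.** Choose $\theta\in(0,1)$ with $(2e/\theta)^{\theta C}\le2^{1/6}$, and take the $(\theta,\delta)$-tests of Theorem 3.2. Let $N=2k$, and let $S_1,\dots,S_m$ be all the $k$-subsets of $[N]$. Then $m\ge2^k$.

Define the columns, the multiplier $M$ and the vectors $\hat x$ as in Appendix B. For each $i$, the matrix $A$ has two blocks of rows on the variables $S_i$: the test for $\mathrm{XOR}=0$ and the test for $\mathrm{XOR}=1$. We have
$$2^{\lfloor\theta k\rfloor}\le d\le(2e/\theta)^{\theta k}.$$
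Hence $d^C\le2^{k/6}$ and $n=2m|\Omega|=2^{O(k)}=d^{O(1)}$.

For each $x$ and $i$, one of the two tests has norm in $[1,9]$ and the other has norm at most $2^{-\delta k}$. In particular, $\|A\hat x\|_p^p\ge M^p|\Omega|m$.

For $\sigma\in[-1,1]^m$, give weight $1-\sigma_i$ to the rows of the first block of $i$, and weight $1+\sigma_i$ to the rows of the second. The requirement that the feature sum be preserved consists of $s$ homogeneous linear equations in $\sigma$. So it says that $\sigma\in W^\perp$, for a subspace $W$ of dimension at most $s\le2^{k/6}$.

Take $x$ and $\sigma$ from Lemma D.1. The block of $i$ that is large at $x$ has weight $1-\sigma_i\chi_i(x)$, and these weights have average at most $3\cdot2^{-k/6}$. All other weights are at most $2$. Therefore
$$\frac{\sum_{l}w_l|\langle a_l,\hat x\rangle|^p}{\|A\hat x\|_p^p}\le3\cdot9^p\,2^{-k/6}+2\cdot2^{-p\delta k}=2^{-\Omega(k)}.$$
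Since $d\le2^k$, this is at most $d^{-p\varepsilon}$ for some $\varepsilon>0$ and all large $k$. ∎
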